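\documentclass[11pt,a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{teo}{\underline{Theorem}}[section]
\newtheorem{cor}{\underline{Corollary}}[section]
\newtheorem{prop}{\underline{Proposition}}[section]
\newtheorem{lem}{\underline{Lemma}}[section]
\newenvironment{proof}{\par\noindent Proof\par\smallskip}{\par\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Polynomial rate convergence for the continuum time Minority Game: a short proof for balanced strategies, and a disproof for fixed $\alpha>\alpha_c$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortisi stated that the continuum time Minority Game, with $S=2$, $\Gamma<\infty$, fixed $\alpha=P/N>\alpha_c$ and $N$ large, almost surely converges at a polynomial rate to an invariant measure. This statement is false: the probability that an invariant probability measure exists tends to zero. We correct it and give a short proof of the corrected theorem. Assume that the noise intensity is continuous, positive and bounded. Then Ortisi's estimate holds if and only if the strategies are balanced, meaning that the drift vanishes at some point. In that case it holds for every initial condition in $\R^N$ and every polynomial rate, with constants depending on the game. If $P\geq 17N\log N$, the strategies are almost surely balanced for all large $N$.
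\end{abstract}

\section{Introduction}

In the Minority Game (MG) of Challet and Zhang \cite{challet}, agents repeatedly choose between two sides and gain when theirs is the less crowded one. We study the long time behavior of its continuum time limit, with $S=2$ strategies per agent and learning rate $0<\Gamma<\infty$.

We follow the notation of \cite{ortisi}. There are $N$ agents and $P$ values of the public information. The strategies $a_{\pm,i}^{\mu}$, $1\leq i\leq N$, $1\leq\mu\leq P$, are independent fair signs, and
$$
\xi_i^{\mu}=\frac{a_{+,i}^{\mu}-a_{-,i}^{\mu}}{2},\qquad
\Theta^{\mu}=\sum_{i=1}^N\frac{a_{+,i}^{\mu}+a_{-,i}^{\mu}}{2}.
$$
Let $\Xi$ be the $P\times N$ matrix with columns $\xi_i$, and put $h=\Xi^{\top}\Theta/P$ and $J=\Xi^{\top}\Xi/P$. In \cite{ortisi} the entries $h_i$ and $J_{ij}$ are written $\overline{\xi_i\Theta}$ and $\overline{\xi_i\xi_j}$. The vector $y\in\R^N$ of score differences obeys the equation of Marsili and Challet \cite{marsili},
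\begin{equation}
\label{sde}
dy=-(h+J\tanh y)\,dt+A(y)\,dW,\qquad AA^{\top}=D(y)J,
\end{equation}
where $\tanh$ acts on each coordinate, $W$ is a Wiener process and $D(y)=\Gamma\sigma^2_{N,\Gamma}(y)/P$. As in \cite{ortisi}, we assume throughout that in each game
$$
D \text{ is continuous},\qquad D>0,\qquad D_*:=\sup D<\infty.
$$
Solutions are understood in the weak sense. For fixed strategies, $\nu(t)$ is the law of $y(t)$. The total variation distance is $\vert\nu-\nu'\vert=\sup_E\vert\nu(E)-\nu'(E)\vert$. For vectors, $\vert\cdot\vert$ is the Euclidean norm and $\vert\cdot\vert_1$ the $\ell^1$ norm.

The asymmetric phase is the range $\alpha=P/N>\alpha_c$. With $g$ a standard Gaussian variable, the critical value found by statistical mechanics (see \cite{heimel}) can be written as
\begin{equation}
\label{alphac}
\alpha_c=1-\min_{u\geq0}\left\{u^2+\E(\vert g\vert-u)_+^2\right\}=0.3374\ldots
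\end{equation}
The main result of \cite{ortisi} (Corollaries 3.2 and 3.4; we refer to the arXiv text) concerns this phase, large $N$ and sufficiently asymmetric $y(0)$. It asserts that almost surely there is an invariant measure $\nu_{inv}$, necessarily of mass one, with
\begin{equation}
\label{claim}
\vert\nu(t)-\nu_{inv}\vert\leq C\,(1+\vert cy(0)\vert^l)(1+t)^{-(k+1)},
\end{equation}
for a certain $c>1$ and certain ranges of $k>0$ and $l>2k+2$.

\emph{This assertion is false, so we cannot prove it as stated.} Its proof relies on Lemma 2.3 of \cite{ortisi}, according to which $h_i\to0$ almost surely. In fact $h_i$ is asymptotically Gaussian with variance $(N-1)/(4P)\to1/(4\alpha)$. The law of large numbers is applied there to summands whose variance grows with $N$.

A hypothesis on the strategies is missing. We call them \emph{balanced} if
\begin{equation}
\label{balance}
h+Jm=0\quad\text{for some } m\in(-1,1)^N.
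\end{equation}
We prove the following.
\begin{itemize}
\item[i)] For balanced strategies, (\ref{claim}) holds for all $y(0)\in\R^N$, $c\geq1$, $k>0$ and $l\geq k+1$. For all other strategies there is no invariant probability measure (Theorem \ref{main}). The constant depends on the game. If $J$ is singular, it and $\nu_{inv}$ also depend on the conserved component of $y(0)$ in $\ker J$.
\item[ii)] If $P/N\to\alpha\in(\alpha_c,\infty)$, the probability of balance tends to zero. If $P\geq17N\log N$, balance holds almost surely for all large $N$ (Corollary \ref{random}).
\end{itemize}

The only earlier argument for (\ref{claim}) that we know is that of \cite{ortisi}. It uses six preliminary lemmas, a rescaling, two classes of initial conditions and Veretennikov's theorem on polynomial mixing \cite{veretennikov}. Our proof of i) consists of Lemma \ref{basic} and Section \ref{balanced}. In coordinates that make the noise isotropic, $J$ cancels from the radial drift, and the inequality $u\tanh u\geq\vert u\vert-1$ shows that this drift points inwards far from the origin. No ergodic theorem is quoted: we use only the basic local properties of nondegenerate diffusions.

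Several ideas come from earlier work. Marsili and Challet \cite{marsili} derived the equation $h+Jm=-v$ for the velocities $v$ of the scores, at a physical level of rigor. They observed that ``frozen'' agents have diverging scores, and their stationary law describes only the other agents. The negative part of ii) is a rigorous form of that observation. Hofbauer and Imhof \cite{hofbauer} showed that an invariant law forces an interior equilibrium in the stochastic replicator dynamics; for related recurrence results see \cite{lotidis}. Exponential Lyapunov functions are standard (see \cite{roberts}), and our contraction step is the argument of Hairer and Mattingly \cite{hairer}, written out in full.

Section \ref{preliminary} contains the estimates on the drift. Section \ref{invariant} proves i) and ii) and bounds the waiting time. Section \ref{conclusions} discusses the scope of the results, and the Appendix states the theorems we quote.

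\section{Preliminaries}
\label{preliminary}

\begin{lem}
\label{basic}
Let $m\in[-1,1]^N$ and $\delta=1-\max_i\vert m_i\vert$. For all $y,w\in\R^N$,
$$
\langle y-w,\tanh y-m\rangle\geq\delta\vert y\vert-N-2\vert w\vert_1.
$$
\end{lem}
\begin{proof}
For real $u$ we have $\vert u\vert-u\tanh u=2\vert u\vert/(e^{2\vert u\vert}+1)\leq1$. Hence the $i$-th term of the scalar product is at least $\delta\vert y_i\vert-1-2\vert w_i\vert$. Sum over $i$ and use $\vert y\vert_1\geq\vert y\vert$.
\end{proof}

The convergence theorem needs nothing else from this section. The next two lemmas determine how often random strategies are balanced. Both use the following remark: given $\Xi$, the $\Theta^{\mu}$ are independent, and $\Theta^{\mu}$ is a sum of $n_\mu=\#\{i:\xi_i^{\mu}=0\}$ independent fair signs.

\begin{lem}
\label{rare}
Let $F_N$ be the event that $h+Jm=0$ for some $m\in[-1,1]^N$. If $P/N\to\alpha\in(\alpha_c,\infty)$, then $\pr(F_N)\to0$.
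\end{lem}
\begin{proof}
The equation $h+Jm=0$ says that $\Theta+\Xi m$ is orthogonal to every $\xi_i$. By Theorem \ref{tools}(a), applied to a maximal square submatrix, $\Xi$ has full rank with probability tending to one. Passing to subsequences, we consider two cases. The first includes the choice $P=N$ made in the proofs of \cite{ortisi}.

\smallskip
\emph{Case $P\geq N$.} By Hoeffding's inequality, $\max_\mu\vert n_\mu-N/2\vert\leq N^{2/3}$ with probability tending to one. It therefore suffices to show that $\pr(F_N\mid\Xi)\to0$ along every sequence of full rank matrices $\Xi$ with this property.

Apply the Gram--Schmidt procedure to $\xi_N,\ldots,\xi_1$, in this order. It gives orthonormal vectors $e_N,\ldots,e_1$ in the range of $\Xi$, with $e_j\perp\xi_i$ for $i>j$. Fix an integer $n$ and, for $i,j\leq n$, put
$$
Z_j=\sqrt{2/N}\,\langle e_j,\Theta\rangle,\qquad L_{ji}=\sqrt{2/N}\,\langle e_j,\xi_i\rangle.
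$$
The matrix $L$ is lower triangular, and $0<L_{jj}\leq\sqrt{2P/N}\leq2\sqrt\alpha$ for large $N$. On $F_N$ we have $Z_j=-\sum_{i\leq j}L_{ji}m_i$, so $Z$ lies in the convex set $L[-1,1]^n$.

Given $\Xi$, the vector $Z$ is a sum of independent centered vectors of length at most $\sqrt{2/N}$. Its covariance has entries
$$
\sum_\mu\frac{2n_\mu}{N}e_i^{\mu}e_j^{\mu}=\delta_{ij}+O(N^{-1/3}).
$$
By Lindeberg's theorem $Z$ converges in law to a standard Gaussian vector $(g_1,\ldots,g_n)$. The convergence is uniform on convex sets, by Theorem \ref{tools}(b). For the Gaussian vector to lie in $L[-1,1]^n$, each $g_j$ must fall in an interval of length $2L_{jj}$ determined by $g_1,\ldots,g_{j-1}$. Among intervals of a given length the centered one is the most likely, so
$$
\limsup_{N\to\infty}\pr(F_N\mid\Xi)\leq\pr\{\vert g\vert\leq2\sqrt\alpha\}^n.
$$
Now let $n\to\infty$.

\smallskip
\emph{Case $P<N$.} If $\Xi$ has full rank, its columns span $\R^P$, and on $F_N$ we get $\Theta+\Xi m=0$. The $P\times2N$ sign matrix $G=(a_+\;a_-)$ then annihilates $(\mathbf 1+m,\mathbf 1-m)$, where $\mathbf 1=(1,\ldots,1)$. This is a nonzero point of the closed convex cone
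$$
\mathcal C=\left\{\tfrac1{\sqrt2}(u\mathbf 1+v,\,u\mathbf 1-v):\ u\geq0,\ v\in[-u,u]^N\right\}.
$$
We compute its statistical dimension $\Delta(\mathcal C)$, defined in Theorem \ref{universality}. Let $g_i,g_i'$ be independent standard Gaussians. Rotating each pair of coordinates $(i,N+i)$ and maximizing over $v$ gives
$$
\frac{\Delta(\mathcal C)}N=\E\max_{u\geq0}\frac1N\sum_{i=1}^N\left[2ug_i'-u^2+g_i^2-(\vert g_i\vert-u)_+^2\right].
$$
The averages are concave in $u$. By the law of large numbers they converge almost surely, locally uniformly, to $1-u^2-\E(\vert g\vert-u)_+^2$. This limit tends to $-\infty$ as $u\to\infty$, so by concavity and (\ref{alphac}) the maxima converge to $\alpha_c$. They lie between $0$ and $N^{-1}\sum_i(g_i^2+g_i'^2)$, and are thus uniformly integrable. Hence $\Delta(\mathcal C)/N\to\alpha_c<\alpha$, and Theorem \ref{universality} gives $\pr\{\mathcal C\cap\ker G\neq\{0\}\}\to0$.
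\end{proof}

\begin{lem}
\label{frequent}
If $P\geq17N\log N$, then almost surely, for all large $N$, the matrix $J$ is invertible and the strategies are balanced.
\end{lem}
\begin{proof}
Apply Theorem \ref{tools}(c) to $\sqrt2\,\Xi$ with $u=\sqrt P/10$. For large $N$, outside an event of probability $2e^{-c_0P/100}$, all eigenvalues of $\Xi^{\top}\Xi$ are at least $P/4$. Condition on such a $\Xi$. The solution of $h+Jm=0$ is $m=-(\Xi^{\top}\Xi)^{-1}\Xi^{\top}\Theta$, and the rows of $(\Xi^{\top}\Xi)^{-1}\Xi^{\top}$ have squared length at most $4/P$. So $m_i$ is a linear combination of independent fair signs whose squared coefficients sum to at most $4N/P$. Hoeffding's inequality gives
$$
\pr\left\{\max_i\vert m_i\vert\geq1\ \Big\vert\ \Xi\right\}\leq2Ne^{-P/(8N)}\leq2N^{-9/8}.
$$
Both error probabilities are summable, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Convergence to the Invariant Measure}
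\label{invariant}

Except in Corollary \ref{random}, the game is now fixed: $N$, $P$, the strategies and the function $D$ are given. Constants may depend on all of them.

\subsection{Minority Game with balanced strategies}
\label{balanced}

\begin{prop}
\label{exponential}
Suppose that the strategies are balanced, and let $w\in\ker J$. There are an invariant probability measure $\nu_{inv}$ and constants $C\geq1$, $\zeta>0$ such that
\begin{equation}
\label{expbound}
\vert\nu(t)-\nu_{inv}\vert\leq Ce^{-\zeta(t-C\vert y(0)\vert)}
\end{equation}
for all $t\geq0$ and all $y(0)$ whose orthogonal projection on $\ker J$ is $w$.
\end{prop}
\begin{proof}
\emph{Change of coordinates.} Let $r$ be the rank of $J$. If $r=0$, then $y$ is constant and there is nothing to prove. Otherwise write $J=BB^{\top}$, with $B$ an injective $N\times r$ matrix. By (\ref{balance}) the drift in (\ref{sde}) is $-J(\tanh y-m)$. Drift and noise both take values in the range of $B$, so $y(t)=w+Bx(t)$ with $x(t)\in\R^r$. Applying a left inverse of $B$ to (\ref{sde}), we obtain
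$$
dx=b(x)\,dt+\sqrt{D(y)}\,d\widetilde W,\qquad b(x)=-B^{\top}(\tanh y-m),
$$
where $\widetilde W$ is a Wiener process by L\'evy's characterization. Let $\mathcal L$ and $Q_t$ be the generator and the transition kernel of $x$ (Theorem \ref{diffusion}). Since $\vert y\vert\geq\vert Bx\vert$, Lemma \ref{basic} gives constants $\kappa>0$ and $C_1$ with
$$
\langle x,b(x)\rangle=-\langle y-w,\tanh y-m\rangle\leq-\kappa\vert x\vert+C_1.
$$

\emph{Lyapunov function.} Put $\rho=\sqrt{1+\vert x\vert^2}$, $\theta=\kappa/D_*$ and $V=e^{\theta\rho}$. The gradient of $\rho$ is $x/\rho$ and its Laplacian is at most $r/\rho$, so
$$
\frac{\mathcal LV}{V}\leq\frac\theta\rho\left(-\kappa\vert x\vert+C_1+\frac{rD_*}2\right)+\frac{\theta\kappa}2 .
$$
The right side tends to $-\theta\kappa/2$ as $\vert x\vert\to\infty$. Hence $\mathcal LV\leq-\lambda V+\lambda K$ with $\lambda=\theta\kappa/4$ and some $K>0$. It\^o's formula for $e^{\lambda t}V$, with localization and Fatou's lemma, yields
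\begin{equation}
\label{lyapunov}
Q_tV\leq e^{-\lambda t}V+K.
\end{equation}

\emph{Contraction.} Let $\gamma=e^{-2\lambda}$ and $R=4K/(1-\gamma)$. By Theorem \ref{diffusion} there is an open ball $U$ such that the laws $Q_1(u,\cdot)$, $u\in U$, are within distance $1/2$ of one another. By the same theorem, $Q_1(\cdot,U)$ is bounded below by some $\eta\in(0,1)$ on the compact set $\{V\leq R\}$. Two independent copies started in this set are both in $U$ at time $1$ with probability at least $\eta^2$. With $\varepsilon=\eta^2/2$, it follows that
$$
\vert Q_2(x,\cdot)-Q_2(x',\cdot)\vert\leq1-\varepsilon\qquad\text{if } V(x),V(x')\leq R.
$$

Put $M=4K/\varepsilon$ and $d(x,x')=M+\Sigma$, where $\Sigma=V(x)+V(x')$. Let $f$ be a bounded Borel function with $\vert f(x)-f(x')\vert\leq d(x,x')$ for all $x,x'$. Take a maximal coupling $(X,X')$ of $Q_2(x,\cdot)$ and $Q_2(x',\cdot)$. By (\ref{lyapunov}),
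\begin{align*}
\vert Q_2f(x)-Q_2f(x')\vert&\leq M\,\pr\{X\neq X'\}+\gamma\Sigma+2K\\
&\leq\begin{cases}(1-\frac\varepsilon2)M+\gamma\Sigma&\text{if }\Sigma\leq R,\\[2pt]
M+\frac{1+\gamma}2\Sigma&\text{if }\Sigma>R.\end{cases}
\end{align*}
In both cases this is at most $q\,d(x,x')$, where
$$
q=\max\left\{1-\frac\varepsilon2,\ \frac{M+(1+\gamma)R/2}{M+R}\right\}\in(\gamma,1).
$$
We iterate, starting from the functions $f=Q_u1_E$ with $E$ Borel and $0\leq u<2$. This gives
\begin{equation}
\label{twopoint}
\vert Q_t(x,\cdot)-Q_t(x',\cdot)\vert\leq q^{\lfloor t/2\rfloor}d(x,x').
\end{equation}
Integrating in $x'$ against $Q_u(x,\cdot)$ and using (\ref{lyapunov}), we find for every $u\geq0$
$$
\vert Q_t(x,\cdot)-Q_{t+u}(x,\cdot)\vert\leq q^{\lfloor t/2\rfloor}\left(M+K+2V(x)\right).
$$
So $Q_t(x,\cdot)$ is Cauchy in total variation, and its distance from the limit obeys the same bound. The limit is invariant by the semigroup property and independent of $x$ by (\ref{twopoint}). Let $\nu_{inv}$ be its image under $x\mapsto w+Bx$. Since $V(x)\leq e^{\theta(1+\vert x\vert)}$ and $\vert x(0)\vert$ is at most a constant times $\vert y(0)\vert$, we obtain (\ref{expbound}).
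\end{proof}

\begin{teo}
\label{main}
Equation (\ref{sde}) has an invariant probability measure if and only if the strategies are balanced. In that case, for every $y(0)\in\R^N$ there is an invariant probability measure $\nu_{inv}$ such that, for all $p>0$ and $t\geq0$,
\begin{equation}
\label{polybound}
\vert\nu(t)-\nu_{inv}\vert\leq C_p\left(\frac{1+\vert y(0)\vert}{1+t}\right)^p.
\end{equation}
In particular (\ref{claim}) holds for all $c\geq1$, $k>0$ and $l\geq k+1$. The measure and the constants depend on $y(0)$ only through its projection on $\ker J$, hence not at all if $J$ is invertible.
\end{teo}
\begin{proof}
Suppose that the strategies are balanced. If $t\geq2C\vert y(0)\vert$, then (\ref{expbound}) bounds the distance by $Ce^{-\zeta t/2}$, which is at most a constant times $(1+t)^{-p}$. Otherwise $1+t\leq2C(1+\vert y(0)\vert)$, and the right side of (\ref{polybound}) is at least $1$ as soon as $C_p\geq(2C)^p$. This proves (\ref{polybound}), and $p=k+1$ gives (\ref{claim}).

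Conversely, let $\pi$ be an invariant probability measure and let $y(0)$ have law $\pi$. The increment $y(1)-y(0)$ is integrable, because the coefficients of (\ref{sde}) are bounded. Let $\phi_n$ be truncation to $[-n,n]$. Then $\phi_n(y_i(1))-\phi_n(y_i(0))$ has mean zero and is dominated by $\vert y_i(1)-y_i(0)\vert$. Letting $n\to\infty$,
$$
0=\E[y(1)-y(0)]=-(h+Jm),\qquad m=\int\tanh y\;\pi(dy)\in(-1,1)^N.
$$
This is (\ref{balance}).
\end{proof}

\subsection{Minority Game with random strategies}

Before applying the theorem to random strategies, we identify the motion of the scores in an arbitrary game. The velocity below is the one predicted in \cite{marsili}.

\begin{prop}
\label{escape}
Let $m$ minimize $\vert\Theta+\Xi m\vert^2$ on $[-1,1]^N$, and put $v=-(h+Jm)$. For every $y(0)\in\R^N$,
$$
\E\vert y(t)-y(0)-vt\vert^2\leq\Vert J\Vert\left(2N+4\vert y(0)\vert_1+ND_*\right)t.
$$
If $v\neq0$, then $\vert\nu(t)-\pi\vert\to1$ for every probability measure $\pi$ on $\R^N$.
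\end{prop}
\begin{proof}
We may assume $J\neq0$. Factor $J=BB^{\top}$ as above. The range of $B$ is that of $\Xi^{\top}$, so it contains $h$ and $v$. Thus $y(t)-y(0)-vt=Bz(t)$, where $z(0)=0$ and
$$
dz=-B^{\top}(\tanh y-m)\,dt+\sqrt{D(y)}\,d\widetilde W.
$$
The first order condition at the minimizer gives $\langle v,\tanh y-m\rangle\leq0$. By Lemma \ref{basic}, the drift of $\vert z\vert^2$ is therefore
$$
-2\langle y-y(0)-vt,\tanh y-m\rangle+rD(y)\leq2N+4\vert y(0)\vert_1+ND_*.
$$
Integrate and use $\Vert B\Vert^2=\Vert J\Vert$. If $v\neq0$, the resulting bound shows that the $\nu(t)$-mass of every ball tends to zero, which proves the last assertion.
\end{proof}

\begin{cor}
\label{random}
Let the strategies be independent fair signs.
\begin{itemize}
\item[i)] If $P/N\to\alpha\in(\alpha_c,\infty)$, then with probability tending to one (\ref{sde}) has no invariant probability measure, and $\vert\nu(t)-\pi\vert\to1$ as $t\to\infty$ for every $y(0)\in\R^N$ and every probability measure $\pi$ on $\R^N$.
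\item[ii)] If $P\geq17N\log N$, then almost surely, for all large $N$, (\ref{polybound}) and (\ref{claim}) hold with a measure and constants that do not depend on $y(0)$.
\end{itemize}
\end{cor}
\begin{proof}
Outside the event $F_N$ of Lemma \ref{rare}, the strategies are not balanced and $v\neq0$. So i) follows from Theorem \ref{main} and Proposition \ref{escape}. Part ii) follows from Lemma \ref{frequent} and Theorem \ref{main}.
\end{proof}

Part i) contradicts Corollaries 3.2 and 3.4 of \cite{ortisi} for every $\alpha>\alpha_c$. A large initial asymmetry does not help, since the existence of an invariant measure does not involve $y(0)$. If $\vert y(0)\vert$ is literally infinite, then so is the right side of (\ref{claim}).

\subsection{Waiting time in a balanced game}

The scores of the original game run on the clock $\tau=t/\Gamma$.

\begin{cor}
\label{waiting}
Suppose that the strategies are balanced, and let $C,\zeta$ be as in Proposition \ref{exponential}. For $0<\epsilon<1$ we have $\vert\nu(\Gamma\tau)-\nu_{inv}\vert\leq\epsilon$ whenever
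$$
\tau\geq\frac1\Gamma\left(C\vert y(0)\vert+\frac1\zeta\log\frac C\epsilon\right).
$$
\end{cor}
\begin{proof}
Put $t=\Gamma\tau$ in (\ref{expbound}).
\end{proof}

\section{Conclusions}
\label{conclusions}

For a continuous, positive and bounded noise intensity, the estimate (\ref{claim}) holds exactly when the strategies are balanced. The hypothesis we have added therefore cannot be weakened. Under it no initial asymmetry is needed, and every polynomial rate is attained. In a fixed balanced game with $J$ invertible, the waiting time grows at most linearly in $\vert y(0)\vert$, where \cite{ortisi} proposed a quadratic bound.

Our constants depend on the game, and we claim no uniformity in $N$ or $\Gamma$. The bound $O(N)$ on the waiting time, stated in \cite{ortisi} for fixed $\alpha>\alpha_c$, cannot be recovered for the full vector $y$: with probability tending to one there is no stationary law to reach. Convergence of the unfrozen scores alone is a different question, which we have not treated.

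\section{Appendix}

Theorem \ref{main} uses only the first of the following results. The others enter in Lemmas \ref{rare} and \ref{frequent}.

\begin{teo}[Stroock and Varadhan, \cite{svbook,svsupport}]
\label{diffusion}
Let $b:\R^r\to\R^r$ and $s:\R^r\to(0,\infty)$ be bounded and continuous. From each initial point, the equation $dx=b(x)dt+\sqrt{s(x)}\,dW$ has a weak solution, unique in law, and these solutions form a Markov process. For $t>0$ its transition kernel satisfies $Q_t(x,U)>0$ for every $x$ and every nonempty open $U$, and $x\mapsto Q_t(x,\cdot)$ is continuous in total variation.
\end{teo}

The last property is the usual strengthening of the strong Feller property. It holds for any product of two strong Feller kernels \cite[Chapter 1]{revuz}, and so for $Q_t=Q_{t/2}Q_{t/2}$.

\begin{teo}
\label{tools}
\begin{itemize}
\item[(a)] {\rm (Koml\'os \cite{komlos}; see also \cite{bruneau}.)} An $n\times n$ matrix whose entries are independent copies of a fixed nonconstant random variable is invertible with probability tending to one as $n\to\infty$.
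\item[(b)] {\rm (Ranga Rao \cite{rao}.)} If probability measures on $\R^n$ converge weakly to the standard Gaussian law, then they converge uniformly over convex Borel sets.
\item[(c)] {\rm (\cite[Theorem 5.39]{vershynin}.)} There are absolute constants $c_0,C_0>0$ with the following property. Let a $P\times N$ matrix, $P\geq N$, have independent centered entries of variance one, bounded by $\sqrt2$. For $u\geq0$, its least singular value is at least $\sqrt P-C_0\sqrt N-u$ with probability at least $1-2e^{-c_0u^2}$.
\end{itemize}
\end{teo}

\begin{teo}[Oymak and Tropp, {\cite[Theorem I(a)]{oymak}}]
\label{universality}
For a closed convex cone $\mathcal C\subset\R^n$ and a standard Gaussian vector $g$, let
$$
\Delta(\mathcal C)=\E\Big(\max_{z\in\mathcal C,\,\vert z\vert=1}\langle g,z\rangle\Big)_+^2=\E\max_{z\in\mathcal C}\left(2\langle g,z\rangle-\vert z\vert^2\right).
$$
Let $G$ be a $P\times n$ matrix of independent fair signs. Suppose that, along a sequence with $n\to\infty$, we have $0<\lim\Delta(\mathcal C)/n<\lim P/n<1$. Then $\pr\{\mathcal C\cap\ker G\neq\{0\}\}\to0$.
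\end{teo}

\end{document}
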